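# Rates of randomly shifted lattice rules for mixed-integer two-stage stochastic programs with polyhedral structure

Claude

*Autonomous unpublished manuscript*

**Abstract** Leövey and Römisch bounded the error of randomly shifted lattice rules for mixed-integer two-stage programs by a term of order $n^{-1+\delta}$ plus a remainder without a rate. We prove rates for the whole error, keeping equal weights and the usual inverse transformation. We assume a compact feasible set, $d$ independent random variables with smooth densities and moments of all orders, and integrands that are piecewise quadratic on polyhedra. If the polyhedra are in general position, suitable random rank-1 lattices approximate each value of the expected recourse with root mean square error $O(n^{-\beta+\delta})$, where $\beta-\frac12$ has order $d^{-\log2/\log3}$. For normal distributions this order is optimal in the minimax sense among lattices chosen independently of the model, and $2^{k-1}/(2^k-1)$ is the exact exponent if $d=(3^k-1)/2$. Optimal values converge in the mean with exponent $\min\{\beta,\frac23\}-\delta$ for almost every first-stage cost vector. If the median of a fixed number of rules is minimized, they converge in root mean square with exponent $\beta-\delta$ for every cost vector. Low effective dimension is not required. The constants depend on $d$.

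## 1 Introduction

In a two-stage stochastic program a decision $x$ is fixed, a random vector $\xi\in\mathbb R^d$ is observed, and then a recourse problem is solved. Integer recourse variables make its optimal value $f_x(\xi)$ a function with jumps and kinks. In computations the expectation of $f_x$ is replaced by an average over $n$ scenarios. Every scenario adds a copy of the integer variables, so the rate of convergence in $n$ matters.

Leövey and Römisch [17, 18] generate the scenarios by a randomly shifted lattice rule and the inverse marginal distribution functions. Theorem 3 of [17] assumes finitely many integer decisions, a geometric condition on the polyhedral pieces of $f_x$, effective dimension at most two at level $\varepsilon$, and Sobolev regularity of the second order ANOVA approximation. For prime $n$ it states the bound
$$C(\delta)n^{-1+\delta}+a_n,\qquad a_n\to0,\qquad a_n\le\sqrt\varepsilon\,\sigma(f)\tag{1}$$
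for the root mean square error (RMSE) of the optimal value. Since no rate is given for $a_n$, none follows for the error. Moreover, the proof estimates the error for each fixed $x$, whereas the passage to optimal values needs the supremum over $x$ inside the expectation.

For scrambled nets, He and Wang [12] proved the RMSE bound $O(n^{-1/2-1/(2d)})$ for indicator functions of sets with regular boundary. Liu [19] extended it to products of indicators and smooth functions; see [13] for a recent account. This is the best bound we know of for general jumps that are not parallel to coordinate axes. Preintegration [11] gives more, but it needs exact one-dimensional integrals and a single smooth surface of discontinuity.

In this paper we show that lattice rules can pass the exponent $\frac12+\frac1{2d}$, and we determine by how much. Under the assumptions of Section 2, the RMSE at fixed $x$ has the following exponents, up to an arbitrarily small loss (Section 4).

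- Without any geometric condition it is $\frac12+\frac1{2d}$.
- If no facet is parallel to the first axis and $d\ge4$, it is $\frac12+\frac3{4d+2}$.
- In general position it exceeds $\frac12$ by an amount of order $d^{-\log2/\log3}\approx d^{-0.63}$.

Section 4 also derives the bounds for optimal values stated in the abstract. At fixed $x$ it gains the factor $(\log n/n)^{1/2}$ in the bound for $a_n$. Section 5 shows that the order $d^{-\log2/\log3}$ cannot be improved, uniformly over a family of normal models, by lattices that do not depend on the model. Unlike [17], we use moments of all orders instead of four, and we draw the lattice at random.

The idea is to refine a lattice along the first axes by decreasing factors. In each refined direction a dual vector then has either a large component or the component zero. A zero means that the variable is integrated out, which yields half a derivative in two further variables (Section 3). Balancing these effects leads to a recursion in which tripling the number of refined directions doubles the logarithm of the cost.

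Several ingredients are known. The refined lattices are a graded variant of copy rules [8]. Random primes with random good generating vectors go back to Bakhvalov and are analyzed in [15]. Smoothing by integration comes from [10, 18], and medians of lattice rules appear in [9]. Related effects of restricted directions and anisotropic point sets are known for the quadratic discrepancy of convex bodies [2, 3, 5, 6].

## 2 The two-stage model and its polyhedral structure

Let $X\subset\mathbb R^m$ be nonempty and compact, and let $q$ and $h$ be affine. We study
$$v(P)=\min_{x\in X}F(x),\qquad F(x)=\langle c,x\rangle+Pf_x,\qquad f_x(\xi)=\Phi(q(\xi),h(\xi)-Vx),$$
where $Pg=\int g\,dP$ and
$$\Phi(u,t)=\inf\{\langle u,y\rangle: W_1y_1+W_2y_2\le t,\ y=(y_1,y_2)\in\mathbb R^{m_1}\times\mathbb Z^{m_2}\}.$$
Our assumptions are the following.

(A1) The matrix $W=(W_1,W_2)$ is rational.

(A2) For all $x\in X$ and $\xi\in\mathbb R^d$ the second stage is feasible, and $q(\xi)=W^\top v$ for some $v\le0$.

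(A3) $P$ has moments of all orders and a density $\prod_j\rho_j(\xi_j)$. Each $\rho_j$ is positive and $C^1$, and $\rho_j$, $\rho_j'$ are bounded.

(A4) There are finitely many nonzero vectors $a_i$, $i\in\mathcal I$, and a constant $C_0\geq1$ with the following property. For each $T\ge2$ the set $X$ is a union of at most $T^{C_0}$ sets $X'$, on each of which
$$f_x(\xi)=\sum_{\nu\le T^{C_0}}\pi_\nu(x,\xi)\,\mathbb 1_{K_\nu(x)}(\xi)\qquad(x\in X',\ |\xi|_\infty\le2T).$$
Here $\pi_\nu$ is a polynomial, affine in $x$ and at most quadratic in $\xi$, with coefficients bounded by $T^{C_0}$. The set $K_\nu(x)$ is given by inequalities $\langle a_i,\xi\rangle\le b_{\nu i}(x)$, $i\in\mathcal I$, some of which may be strict. The $b_{\nu i}$ have Lipschitz constant $C_0$.

We may assume that the family $(a_i)$ is closed under change of sign. Condition (A4) extends to infinitely many pieces the representation [17, Proposition 2], on which the geometric condition of [17] rests. We state it as a hypothesis because it can fail if both $q$ and $h$ are random. For example,
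$$\min\{\xi_1y+\xi_2z+y':y+z+y'\ge\xi_3,\ y\in[0,1],\ z\in\{0,1\},\ y'\ge0\}$$
equals $\min\{\xi_1\xi_3,\xi_2\}$ on $(0,1)^3$ and has a curved kink.

**Proposition 1.** *Assume (A1) and (A2).*

*(a) The function $f_x(\xi)$ is lower semicontinuous on $X\times\mathbb R^d$, and $|f_x(\xi)|\le C(1+|\xi|^2)$.*

*(b) If $q$ is constant, then (A4) holds.*

*(c) If altogether only finitely many $y_2$ are feasible for the right-hand sides $h(\xi)-Vx$, then each $f_x$ is continuous.*

*Proof.* (a) We use the rounding argument of [7]. Intersect $\{y:Wy\le t\}$ with an orthant. The vertices of this polyhedron have norm at most $C|t|$, and its recession cone has integer generators $w^j$ that do not depend on $t$. By (A2), $\langle q(\xi),w^j\rangle\ge0$. Write a feasible point as $y^0+\sum\mu_jw^j$ with $\mu_j\ge0$ and $y^0$ in the convex hull of the vertices. Subtracting $\sum\lfloor\mu_j\rfloor w^j$ keeps it feasible and does not raise its cost. So there is a minimizer with $|y|\le C(1+|t|)$, which gives both claims.

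(b) Let $\mathcal R$ be a finite set generating the cone $\{v\ge0:W_1^\top v=0\}$. By Farkas' lemma, $y_2$ is feasible if and only if $\langle v,t-W_2y_2\rangle\ge0$ for all $v\in\mathcal R$. Its cost is then the maximum of $\langle q_2,y_2\rangle+\langle v',t-W_2y_2\rangle$ over the vertices $v'$ of $\{v\le0:W_1^\top v=q_1\}$. By (a), only $|y_2|\le CT$ matters.

Hence $f_x(\xi)$ is affine on each cell of an arrangement of $T^{O(1)}$ hyperplanes in $(x,\xi)$, whose normals lie in a fixed finite set. There are $T^{O(1)}$ cells. The hyperplanes not involving $\xi$ define the sets $X'$, and the others define the $K_\nu(x)$.

(c) If $\langle v,h(\cdot)\rangle$ were nonconstant for some $v\in\mathcal R$, all these $y_2$ would be infeasible for a suitable $\xi$, contrary to (A2). So the set of feasible $y_2$ does not depend on $\xi$. Thus $f_x$ is a finite minimum of values of primal and dual feasible linear programs with a fixed matrix, and these are continuous. □

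We call $O\subseteq\{1,\dots,d\}$ *transversal* if, for all linearly independent $(a_i)_{i\in B}$ and all $O'\subseteq O$ with $|O'|=|B|$, the minor $\det(a_{ij})_{i\in B,j\in O'}$ is nonzero. The empty set is transversal, and so are subsets of transversal sets. For $O=\{j\}$ the condition says that none of the hyperplanes is parallel to the $j$th axis, as is required of the facets in [17].

*General position* means that $\{1,\dots,d\}$ is transversal. This holds after Haar-almost every orthogonal change of variables, because a uniformly distributed subspace almost surely meets a fixed subspace of complementary dimension only in $0$. For a nondegenerate normal distribution it therefore holds for almost every factorization of the covariance matrix; compare [17, Theorem 2].

## 3 ANOVA projections and their Fourier coefficients

In Sections 3 and 4 we assume (A1)–(A4). We put $\kappa=1$. If all $f_x$ are continuous, we may instead put $\kappa=3$.

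Let $\phi_j$ be the distribution function of $\rho_j$, let $\Psi(t)=(\phi_j^{-1}(t_j))_j$, and let $\|\cdot\|_P$ be the norm of $L_2(P)$. We write $\hat g(k)$, $k\in\mathbb Z^d$, for the Fourier coefficients of $g\circ\Psi$. The ANOVA projection $P_Og$ integrates out the variables in $O$. It retains the coefficients with $k_O=0$. The effective superposition dimension $d_{\rm eff}(\varepsilon)$ is the least integer such that the frequencies with more nonzero components carry at most the fraction $\varepsilon$ of the variance $\sigma^2(g)$.

Fix a small $\tau>0$, let $N$ be large, and put $T=N^\tau$. We write $a\lesssim b$ if $a\le CT^{C'}b$, where $C$ and $C'$ do not depend on $N$ or $x$, and $C'$ does not depend on $\tau$. Such factors absorb logarithms, and they are $O(N^\delta)$ if $\tau$ is small enough.

Take $\chi_0\in C_0^\infty((-2,2)^d)$ with $0\le\chi_0\le1$ and $\chi_0=1$ on $[-1,1]^d$. Put $\chi=\chi_0(\cdot/T)$ and $\tilde f_x=\chi f_x$. Below, $K$ is any polyhedron with normals among the $a_i$, possibly without some of its faces. The letter $\theta$ denotes smooth functions supported in $\operatorname{supp}\chi$ whose derivatives of each fixed order are $\lesssim1$.

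We say that a function $G$ has *regularity $l$* if each convolution $\tilde G$ of $G$ with a smooth compactly supported probability density satisfies
$$|D\tilde G|\lesssim1,\qquad\int|\partial_jD\tilde G|\,d\xi_j\lesssim1\tag{2}$$
everywhere, for all $j$ and all partial derivatives $D$ of order at most $l$.

**Lemma 1.** *If $O$ is transversal, then $P_O(\theta\mathbb 1_K)$ has regularity $l=|O|$.*

*Proof.* Approximate $\mathbb 1_K$ almost everywhere by $\prod_iu_i(\langle a_i,\xi\rangle)$ with smooth monotone $u_i:\mathbb R\to[0,1]$. The bounds (2) survive convolution and the passage to the limit. So it suffices to prove them for these approximations, uniformly in the $u_i$. Consider terms
$$\int\theta\prod_{i\in B}u_i'(\langle a_i,\xi\rangle)\prod_{i\notin B}u_i(\langle a_i,\xi\rangle)\prod_{j\in O'}\rho_j(\xi_j)\prod_{j\in O\setminus O'}\rho_j'(\xi_j)\,d\xi_O\tag{3}$$
with $O'\subseteq O$ and linearly independent $(a_i)_{i\in B}$. We start from $B=\emptyset$ and $O'=O$.

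Suppose $|B|\le|O'|$ and $j\notin O$. By transversality there is a vector $w\in e_j+\mathbb R^{O'}$ orthogonal to all $a_i$, $i\in B$. Derivatives in the directions of $O'$ integrate to zero, so $\partial_j$ may be applied to (3) as $\partial_w$ under the integral. This derivative does not act on the factors $u_i'$ or on the differentiated densities. It acts on $\theta$, or on a density with index in $O'$, or on some $u_i$ with $\langle a_i,w\rangle\ne0$. In the last case $a_i$ is independent of the normals in $B$.

We thus obtain a linear combination of terms (3), in which $|O'|-|B|$ has dropped by at most one and $|B|$ has grown by at most one. The step can be carried out $l+1$ times.

A term with $|B|\le l$ is $\lesssim1$. To see this, replace $|B|$ of the variables $\xi_O$ by the $\langle a_i,\xi\rangle$, $i\in B$, and use $\int|u_i'|\le1$. A term with $|B|=l+1$ arises only in the last step, with a coefficient $\langle a_i,w\rangle$. Integrate its modulus over $\xi_j$ and substitute the $l+1$ linear forms for $(\xi_O,\xi_j)$. The Jacobian is $\pm\langle a_i,w\rangle$ times a nonzero minor of order $l$, so the result is again $\lesssim1$. □

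**Lemma 2.** *Let $O$ be transversal, let $S$ be disjoint from $O$ with $|S|\le2|O|+\kappa$, and let $R_j\ge1$. Then $g=\tilde f_x$ satisfies*
$$\sum_{k:\ k_O=0,\ |k_j|\ge R_j\ (j\in S)}|\hat g(k)|^2\lesssim\prod_{j\in S}R_j^{-1}.$$
*The same holds for $g=\theta\mathbb 1_K$ with $\kappa=1$.*

*Proof.* The function $G=P_Og$ has regularity $l=|O|+(\kappa-1)/2$. For $\kappa=1$ this follows from Lemma 1 and (A4). For $\kappa=3$ the function $\tilde f_x$ is continuous and piecewise smooth. Its weak derivatives are therefore $\sum_\nu\partial_j(\chi\pi_\nu)\mathbb 1_{K_\nu(x)}$, and we apply Lemma 1 to them as well. By approximation in $L_2(P)$ we may assume that $G$ is smooth, is supported in the open cube of radius $2T$, and satisfies (2).

Let $\psi_j$ be $\phi_j^{-1}$ clipped to $[-2T,2T]$ and extended by constants to $\mathbb R$. Then $G\circ\psi$ equals $G\circ\Psi$ on the unit cube and vanishes outside. Split $S$ into disjoint sets $I$ and $J$ with $|I|\le l$ and $|J|\le l+1$. Let $\Delta_S$ be the mixed difference in the variables of $S$ with steps $h_j\in(0,1]$. The first bound in (2) gives
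$$|\Delta_S(G\circ\psi)(t)|\lesssim\prod_{j\in I}\big(\psi_j(t_j+h_j)-\psi_j(t_j)\big).$$
The $j$th factor has integral $4Th_j$ over $\mathbb R$.

Next, $\Delta_J(G\circ\psi)(t)$ is the integral of the mixed derivative $\partial_JG$ over $\prod_{j\in J}(\psi_j(t_j),\psi_j(t_j+h_j))$. A given $\xi_j$ lies in the $j$th interval for a set of $t_j$ of measure at most $h_j$. Hence (2) yields
$$\int|\Delta_S(G\circ\psi)|\,dt_J\lesssim\prod_{j\in J}h_j,$$
uniformly in the other variables. Multiplying the two estimates shows that $\int|\Delta_S(G\circ\psi)|^2\,dt\lesssim\prod_{j\in S}h_j$. After periodization, Parseval's identity gives
$$\sum_{k_O=0}|\hat g(k)|^2\prod_{j\in S}|e^{2\pi\mathrm ik_jh_j}-1|^2\lesssim\prod_{j\in S}h_j.$$
Now average over $h_j\in(0,1/R_j]$. For $|k_j|\ge R_j$ the $j$th factor on the left has mean at least $1$. □

## 4 Error analysis of graded lattice rules

For integers $s\ge0$ we define
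$$d_s=\kappa\,\frac{3^s-1}2,\qquad E_s=2^s-1+\Big(\frac23\Big)^s\frac{d-d_s}\kappa,\qquad D_s=\max\{E_s,\,2^{s+1}-1\}.\tag{4}$$
Fix $s$ with $d_s<d$ and put $\gamma=1/D_s$ and $\beta=(1+\gamma)/2$. Let
$$\alpha_j=\frac\gamma\kappa\Big(\frac23\Big)^i\quad(d_i<j\le d_{i+1},\ i\ge0),\qquad A(l)=\sum_{j=1}^l\alpha_j,\qquad\alpha_0=1-A(d_s).$$
The first $\kappa$ of the $\alpha_j$, $j\ge1$, sum to $\gamma$. Those with indices $3j+\kappa-2$, $3j+\kappa-1$ and $3j+\kappa$ equal $\frac23\alpha_j$. Together with $A(d_s)=(2^s-1)\gamma$ and (4) this gives
$$A(3l+\kappa)=\gamma+2A(l),\qquad\alpha_0\ge\gamma+A(d_s),\qquad\alpha_0\ge(d-d_s)\alpha_{d_s+1}.\tag{5}$$
In particular $\alpha_0\ge\beta$.

For $j=0,\dots,d_s$ we draw, independently and uniformly, a prime
$$p_j\in\big(2^{d_s-j}N^{\alpha_j},\,2^{d_s-j+1}N^{\alpha_j}\big].$$
These intervals are disjoint, and $n=p_0\cdots p_{d_s}$ lies between $N$ and a constant times $N$. Put $p_j=1$ for $j>d_s$. For $z\in\{1,\dots,p_0-1\}^d$ the generating vector
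$$\mathbf g=\frac n{p_0}z+\sum_{j=1}^{d_s}\frac n{p_j}e_j$$
has the dual lattice
$$\Lambda=\{k\in\mathbb Z^d:\ p_0\mid\langle k,z\rangle,\ p_j\mid k_j\ (j=1,\dots,d)\}.$$
We call $z$ admissible if
$$\prod_{j=1}^d\max\{1,|k_j|/p_j\}>Z:=\frac{p_0-1}{2\cdot3^d(1+\log p_0)^{d-1}}\qquad\text{for all }k\in\Lambda\setminus\{0\}.\tag{6}$$
At most $3^dZ(1+\log Z)^{d-1}$ nonzero vectors with $p_j\mid k_j$ violate this inequality. None of them is divisible by $p_0$, so each lies in $\Lambda$ for at most the fraction $1/(p_0-1)$ of all $z$. Hence at least half of the $z$ are admissible.

We draw an admissible $z$ uniformly, draw an independent uniform shift $\triangle\in[0,1]^d$, and set
$$Qg=\frac1n\sum_{i=1}^ng\big(\Psi(\{i\mathbf g/n+\triangle\})\big).$$
This rule does not depend on the data of the program. We write $v(Q)$ for the optimal value with $Q$ in place of $P$. The norm $\|\cdot\|=(\mathbb E|\cdot|^2)^{1/2}$ refers to the random lattice and shift.

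**Theorem 1.** *Assume (A1)–(A4). Let $\kappa=1$, or let $\kappa=3$ and all $f_x$ be continuous. Suppose that $d_s<d$ and that $\{1,\dots,d_s\}$ is transversal. Put $\beta=\frac12+\frac1{2D_s}$. Then the following holds for each $\delta>0$ as $N\to\infty$.*

*(a) We have $\sup_{x\in X}\|Qf_x-Pf_x\|=O(N^{-\beta+\delta})$.*

*(b) For Lebesgue-almost every $c\in\mathbb R^m$,*
$$\mathbb E|v(Q)-v(P)|=O(N^{-\min\{\beta,2/3\}+\delta}).$$
*For these $c$, the median of three independent copies of $v(Q)$ has an RMSE of the same order.*

*(c) Fix an odd $M\ge2m/\delta$, and let $\bar F(x)$ be the median of $\langle c,x\rangle+Qf_x$ over $M$ independent copies of $Q$. For every $c$,*
$$\Big\|\min_X\bar F-v(P)\Big\|\le\Big\|\sup_X|\bar F-F|\Big\|=O(N^{-\beta+\delta}).$$

*Proof.* *Step 1: Truncation and a variance bound.* Every node has distribution $P$. So Proposition 1(a) and the moment condition give
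$$\Big\|\sup_{x\in X}|(Q-P)(f_x-\tilde f_x)|\Big\|\le2C\big\|(1+|\xi|^2)\mathbb 1_{\{|\xi|_\infty>T\}}\big\|_P\lesssim N^{-1}.\tag{7}$$
Parseval's identity in the shift (see [16, Proposition 4]) shows that
$$\|(Q-P)g\|^2=\sum_{k\ne0}\Pr(k\in\Lambda)\,|\hat g(k)|^2\qquad(g\in L_2(P)).\tag{8}$$

Fix $L\ge2$ and let $0<|k|_\infty\le N^L$. Put $O(k)=\{j\le d_s:k_j=0\}$, and write $\alpha(O)=\sum_{j\in O}\alpha_j$. A nonzero component of $k$ has at most $L/\alpha_j$ prime divisors in the range of $p_j$. That range contains at least a constant times $N^{\alpha_j}/\log N$ primes. So $p_j$ divides this component with probability $\lesssim N^{-\alpha_j}$. If $p_0$ does not divide $k$, then $p_0\mid\langle k,z\rangle$ has conditional probability at most $2/(p_0-1)$. Hence
$$\Pr(k\in\Lambda)\lesssim N^{-1+\alpha(O(k))}\le N^{-\alpha_0}.\tag{9}$$
By Lemma 2 with $O=\emptyset$, the frequencies with $|k|_\infty>N^L$ contribute $\lesssim N^{-L}$ to (8), for $g=\tilde f_x$ and for $g=\theta\mathbb 1_K$. For these functions we obtain
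$$\|(Q-P)g\|^2\lesssim N^{-1}\|g\|_P^2+N^{-\alpha_0}\sum_{j=1}^{d_s}\|P_{\{j\}}g\|_P^2+N^{-L}.\tag{10}$$

*Step 2: Proof of (a).* Let $k$ with $0<|k|_\infty\le N^2$ belong to some realization of $\Lambda$. Put $O=O(k)$, $l=|O|$ and $\omega_j=\log_N\max\{1,|k_j|\}$. Divisibility and (6) give
$$\omega_j\ge\alpha_j\quad(j\le d_s,\ j\notin O),\qquad\sum_{j=1}^d\omega_j\ge A(d_s)-\alpha(O)+\alpha_0-o(1).$$
We claim that some set $S$, disjoint from $O$ and with $|S|\le2l+\kappa$, satisfies
$$\omega(S):=\sum_{j\in S}\omega_j\ge\gamma+\alpha(O)-o(1).\tag{11}$$
We use (5) and $\alpha(O)\le A(l)\le A(d_s)$, and we distinguish three cases.

If $3l+\kappa\ge d$, let $S$ be the complement of $O$. Then $\omega(S)\ge\alpha_0-o(1)$, which implies (11).

If $3l+\kappa\le d_s$, take the first $2l+\kappa$ indices outside $O$. Then $\omega(S)\ge A(3l+\kappa)-A(l)=\gamma+A(l)$.

If $d_s<3l+\kappa<d$, take $S_0=\{1,\dots,d_s\}\setminus O$ together with the $3l+\kappa-d_s$ indices $j>d_s$ for which $\omega_j$ is largest. With $\vartheta=(3l+\kappa-d_s)/(d-d_s)$ we get
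$$\begin{aligned}\omega(S)&\ge(1-\vartheta)\,\omega(S_0)+\vartheta\sum_{j=1}^d\omega_j\\&\ge A(d_s)-\alpha(O)+\vartheta\alpha_0-o(1)\ \ge\ A(3l+\kappa)-\alpha(O)-o(1).\end{aligned}$$
This proves (11) in all cases.

Remove from $S$ the indices with $k_j=0$. Group the frequencies by $O$, by $S$, and by the dyadic sizes of $|k_j|$, $j\in S$. There are $O((\log N)^d)$ groups. By Lemma 2 and (11), the squared coefficients of $\tilde f_x$ in one group sum to $\lesssim N^{-\gamma-\alpha(O)}$. By (9), the group contributes $\lesssim N^{-1-\gamma}$ to (8). The remaining frequencies contribute $\lesssim N^{-2}$. With (7) this proves (a).

*Step 3: A local uniform bound.* For $x_0\in X$ let
$$Y(x_0,r)=\sup\{|(Q-P)f_x|:x\in X,\ |x-x_0|\le r\}.$$
Such suprema are measurable after completion of the probability space. We show for bounded $r>0$ that
$$\|Y(x_0,r)\|\lesssim N^{-\beta}+(r/N)^{1/2}+rN^{-\alpha_0/2}.\tag{12}$$
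By (7) we may use $\tilde f_x$, and we may restrict $x$ to one set $X'$ of (A4). Fix a point $x_1\in X'$ in the ball. Step 2 bounds the error at $x_1$.

Expand the $\pi_\nu$ into monomials in $\xi$. Their coefficients change by $\lesssim r$ between $x_1$ and $x$. By (10), applied to the sets $K_\nu(x_1)$, this change contributes $\lesssim rN^{-\alpha_0/2}$. It remains to bound
$$\sup_K\big|(Q-P)\big(\theta(\mathbb 1_K-\mathbb 1_{K_0})\big)\big|.\tag{13}$$
Here $\theta$ is $\chi$ times a monomial, the right-hand sides of $K$ range over fixed intervals $[b_i,b_i+5C_0r)$, and $K_0=\{\xi:\langle a_i,\xi\rangle<b_i,\ i\in\mathcal I\}$.

The slab $\Sigma_i=\{\xi:b_i\le\langle a_i,\xi\rangle<b_i+5C_0r\}$ has probability $O(r)$. By transversality also $P_{\{j\}}\mathbb 1_{\Sigma_i}=O(r)$ for $j\le d_s$. Let $\mathcal K$ be a family of $O(N^{|\mathcal I|})$ disjoint polyhedra in $\Sigma_i$. Summing (10) over $\mathcal K$, with $L=|\mathcal I|+2$, yields
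$$\mathbb E\max_{K'\in\mathcal K}|(Q-P)(\theta\mathbb 1_{K'})|^2\lesssim r/N+r^2N^{-\alpha_0}+N^{-2}.\tag{14}$$

We now use a dyadic decomposition of Rademacher–Menshov type. Bisect each interval $\lceil\log_2N\rceil$ times. Round the right-hand sides of $K$ down to the resulting grid and make all inequalities strict. Each half-line then consists of $(-\infty,b_i)$ and at most one dyadic interval of each level. So the rounded polyhedron is the disjoint union of $K_0$ and at most one member from each of $O((\log N)^{|\mathcal I|})$ fixed families. Estimate (14) applies to each of these families.

Rounding changes $\mathbb 1_K$ only on $|\mathcal I|$ slabs $\Sigma'$ of the finest level. The effect of one such slab on (13) is
$$\lesssim(Q+P)(\chi\mathbb 1_{\Sigma'})\le2P(\Sigma')+|(Q-P)(\chi\mathbb 1_{\Sigma'})|.$$
Here $P(\Sigma')=O(1/N)$, and (14) covers the last term. This proves (12).

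*Step 4: Proof of (b).* We first obtain quadratic growth as in [4, Proposition 8]. The optimal value $v_c=v(P)$ is a finite concave function of $c$. By Alexandrov's theorem it has a second order expansion at almost every $c$. At such a point its gradient is the unique minimizer $x^*$, and
$$v_{c+e}\ge v_c+\langle e,x^*\rangle-C|e|^2\qquad(|e|\le1)$$
for some $C>\operatorname{diam}X$. Since $F(x)+\langle e,x\rangle\ge v_{c+e}$, the choice $e=(x^*-x)/(2C)$ gives
$$F(x)\ge v(P)+c_0|x-x^*|^2\qquad(x\in X)\tag{15}$$
with $c_0=1/(4C)$.

We split $X$ into shells, as in cube root asymptotics [14]. Put $\beta'=\min\{\beta,\frac23\}$, $r_i=2^iN^{-\beta'/2}$ and $Y_i=Y(x^*,r_i)$. By (15),
$$|v(Q)-v(P)|\le Y_0+\sum_{i\ge1}\big(Y_i-c_0r_i^2/4\big)_+\le Y_0+\sum_{i\ge1}\frac{Y_i^2}{c_0r_i^2},$$
where the sums run over the $O(\log N)$ indices with $r_{i-1}\le\operatorname{diam}X$. By (12) the expectation is
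$$\lesssim N^{-\beta}+N^{-1/2-\beta'/4}+N^{-(\beta'+\alpha_0)/2}+N^{\beta'-2\beta}+N^{\beta'/2-1}+N^{-\alpha_0}\lesssim N^{-\beta'}.$$
For three independent errors $\epsilon_1,\epsilon_2,\epsilon_3$, the square of the median is at most $\sum_{i<j}|\epsilon_i||\epsilon_j|$. This sum has expectation $3(\mathbb E|\epsilon_1|)^2$, and (b) follows.

*Step 5: Proof of (c).* Cover $X$ by $O(N^m)$ balls of radius $1/N$ with centers in $X$. For one ball, the $M$ independent copies of $Y$ have norm $\lesssim N^{-\beta}$ by (12). On this ball $|\bar F-F|$ is bounded by their median $\bar Y$. The power $\bar Y^{M+1}$ is at most the sum of all products of the squares of $(M+1)/2$ distinct copies. Thus $\mathbb E\bar Y^{M+1}\le2^M\|Y\|^{M+1}$. Summing over the balls gives
$$\Big\|\sup_X|\bar F-F|\Big\|\lesssim N^{m/(M+1)-\beta}.\qquad\square$$

*Remark 1.* The three exponents in Section 1 are obtained with $\kappa=1$. For $s=0$ there is no geometric condition, and $D_0=d$. For $s=1$ and $d\ge4$ we have $D_1=(2d+1)/3$. In general position we may choose $s$ with $d_s<d\le d_{s+1}$. Then
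$$D_s=2^{s+1}-1<2\,(2d/\kappa+1)^{\log2/\log3}.$$
For $\kappa=1$ and $d=4,13,40$ this gives $\beta=\frac23,\frac47,\frac8{15}$, compared with $\frac12+\frac1{2d}=\frac58,\frac7{13},\frac{41}{80}$. If the number of integer decisions is finite, Proposition 1(c) permits $\kappa=3$. Then $s=0$ already gives $\beta=\frac12+\frac3{2d}$ for $d\ge3$.

For given $P$ and $X$, the constant in (a) depends on the model only through $C_0$, the constant in Proposition 1(a), the number and size of the $a_i$, and a lower bound for the moduli of the minors.

For $s=0$ the number $n$ is prime and the components of $\mathbf g$ are coprime to $n$, as in [17]. The next result is a direct counterpart of (1) for these rules.

**Theorem 2.** *Assume (A1)–(A4), let $s=0$ and $\delta>0$, and let $\kappa$ be as in Theorem 1.*

*(a) The RMSE $\|v(Q)-v(P)\|$ is $O(N^{-1/2+\delta})$ for every $c$ and $O(N^{-1/2-1/(4d)+\delta})$ for almost every $c$.*

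*(b) Let all sets with $l$ elements be transversal, where $0\le l<d$. If $f_x$ has $d_{\rm eff}(\varepsilon)\le\min\{2l+\kappa,d-l\}$, then*
$$\|Qf_x-Pf_x\|\le C(\delta)N^{-1+\delta}+C_1\Big(\frac{\log N}N\Big)^{1/2}\sqrt\varepsilon\,\sigma(f_x)$$
*with an absolute constant $C_1$.*

*Proof.* (a) Here $\alpha_0=1$, and the first claim is (12) with $r>\operatorname{diam}X$.

For the second claim we use that the covering radius of a lattice, multiplied by the length of a shortest nonzero dual vector, is at most $d/2$ [1]. By (6), the Voronoi cells of the integration lattice therefore have diameter $h\lesssim N^{-1/d}$. Comparing each node with its cell bounds $|(Q-P)\tilde f_x|$ by the integral over $[-1,2]^d$ of the oscillation of $\tilde f_x\circ\psi$ on cubes of radius $h$. Here $\psi$ is as in Lemma 2.

This oscillation is $\lesssim$ the sum of the oscillations of the $\psi_j$ and of the indicators of the inequalities in (A4), evaluated at $\psi(t)$. Each of these functions is monotone in every variable. Its oscillation is a difference of two translates and has integral $\lesssim h$. Hence $\sup_x|(Q-P)\tilde f_x|\lesssim N^{-1/d}$ for every realization.

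Choose $r\lesssim N^{-1/(2d)}$ such that $c_0r^2$ exceeds this bound. By (15), $|v(Q)-v(P)|$ is at most $Y(x^*,r)$ plus the supremum in (7). Now apply (12).

(b) We use (8) for $\tilde f_x$ and may assume $|k|_\infty\le N^2$. Step 1 above gives $\Pr(k\in\Lambda)\le C_1^2\log N/N$.

Suppose the support $S$ of $k$ has at most $\min\{2l+\kappa,d-l\}$ elements. Choose a set $O$ of $l$ indices outside $S$. By (6), only frequencies with $\prod_{j\in S}|k_j|\gtrsim N$ occur. Lemma 2 and dyadic grouping show that they contribute $\lesssim N^{-2}$. By (7), the coefficients at all other frequencies have $\ell_2$-norm at most $\sqrt\varepsilon\sigma(f_x)+O(N^{-1+\delta})$. □

## 5 Lower bounds for normal distributions

Let $\kappa\in\{1,3\}$ and $D_*=\min_{s\ge0}E_s$. From (4) we have
$$E_s=2^{s-1}-1+(2/3)^s\big(d/\kappa+\tfrac12\big).\tag{16}$$
For $d=d_k$ with $k\ge1$ this equals $2^{s-1}(1+3^{k-s})-1$, so $D_*=2^k-1=D_{k-1}$. Since $D_*$ increases with $d$, it has order $d^{\log2/\log3}$. The next theorem therefore shows that the order of $\beta-\frac12$ in Remark 1 is optimal, and that $\beta$ itself is optimal for $d=d_k$.

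**Theorem 3.** *Let $P$ be standard normal. There is a family $\mathcal M$ of models with $X=\{0\}$ that satisfy (A1)–(A4), are in general position, and have continuous integrands if $\kappa=3$. Theorem 1(a) holds on $\mathcal M$ with a common constant. For each $\delta>0$ and all large $N$,*
$$\sup_{\mathcal M}\|v(Q)-v(P)\|\ge N^{-\frac12-\frac1{2D_*}-\delta}$$
*for every lattice rule $Q$ with at most $N$ nodes that is shifted uniformly and transformed by $\Psi$. The lattice may have any rank and may be random, but it must be independent of the shift and of the model.*

*Proof.* Here $c$ and $C$ denote positive constants that depend only on $d$. We write $\rho$ and $\phi$ for the normal density and distribution function.

*Step 1: The models.* Let $H_1$ be the indicator of $[0,\frac13]^d+\mathbb Z^d$, and let
$$H_3(t)=\int_0^{1/3}H_1\big(t-\lambda(1,\dots,1)\big)\,d\lambda.$$
On the unit cube, $H_3(t)=(\min\{\frac13,\min_it_i\}-\max\{0,\max_it_i-\frac13\})_+$. This vanishes on the boundary, so $H_3$ is continuous.

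The function $-H_3(t)$ is the minimum of $\lambda_1-\lambda_2$ subject to $y\in\mathbb Z^d$, $z\in\{0,1\}$ and
$$0\le\lambda_1\le\lambda_2\le z/3,\qquad z-1\le t_i-y_i-\lambda_j\le\tfrac43-z\quad(i\le d,\ j=1,2).$$
Adding $\lambda_2\le0$ and minimizing $-z$ gives $-H_1(t)$. Both programs are always feasible and have bounded relaxations. Thus the integrands
$$f(\xi)=-H_\kappa(B\xi-b),\qquad b\in[0,1]^d,$$
with invertible $B$ satisfy (A1)–(A4). Their normals are $\pm B^\top e_i$ and $B^\top(e_i-e_j)$, $i\ne j$.

Let $\mathcal G$ be the set of invertible $B$ for which these normals are in general position. It is the complement of the zero set of a nonzero polynomial, and it is invariant under scaling of columns. In Step 2 we select finitely many closed balls in $\mathcal G$. The family $\mathcal M$ consists of all pairs $(B,b)$ with $B$ in their union. By compactness, the quantities listed in Remark 1 are uniformly controlled. Let $\mathbb E_{\mathcal M}$ denote the mean over these balls, with $B$ uniform in each ball and $b$ uniform in the cube.

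*Step 2: Mean Fourier coefficients.* We prove for large $R$ and $R\le|k|_\infty\le R^2$ that
$$\mathbb E_{\mathcal M}|\hat f(k)|^2\ge c(\log R)^{-d}R^{-2d-\kappa}\prod_{j:\,|k_j|\ge R}\frac{R^3}{k_j^2}.\tag{17}$$
For an integer $\ell$ put $u_\ell=\rho\,e^{-2\pi\mathrm i\ell\phi}$ and $J_\ell(\eta)=\int u_\ell(\xi)e^{2\pi\mathrm i\eta\xi}\,d\xi$. Let $h_\nu$ be the Fourier coefficients of the periodic function $H_\kappa$. Parseval's identity in $b$ gives
$$\int|\hat f(k)|^2\,db=\sum_{\nu\in\mathbb Z^d}|h_\nu|^2\prod_{j=1}^d\big|J_{k_j}((B^\top\nu)_j)\big|^2.\tag{18}$$

We first locate the mass of $J_\ell$. If $|\ell|<R$, then $\|u_\ell'\|_{L_2}\le CR$. By Plancherel's theorem there is a constant $C_2\ge1$ with
$$\int_{|\eta|\le C_2R}|J_\ell|^2\,d\eta\ge c.\tag{19}$$
If $R\le|\ell|\le R^2$, we claim that
$$\int_{R/8\le|\eta|\le R}|J_\ell|^2\,d\eta\ge\frac{cR^2}{\ell^2\log R}.\tag{20}$$
By symmetry let $\ell>0$. Choose $\xi_0\ge0$ with $\ell\rho(\xi_0)=R/3$, so that $\xi_0\le C\sqrt{\log R}$. Put $w=1/(4+4\xi_0)$. For $|\xi-\xi_0|\le w$ we have $\ell\rho(\xi)\in[R/4,4R/9]$. Let $\zeta\ge0$ be a fixed smooth bump function, rescaled to this interval. Then
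$$\langle u_\ell,\zeta u_\ell\rangle_{L_2}\ge cw\rho(\xi_0)^2\ge R^{-3},\qquad\|\zeta u_\ell\|_{L_2}\le Cw^{1/2}\rho(\xi_0).$$

For $\eta\notin[R/8,R]$, the phase $\eta\xi-\ell\phi(\xi)$ has derivative at least $c(R+|\eta|)$ in modulus on the interval. Its higher derivatives are at most $R$ times powers of $\log R$. Repeated integration by parts shows that the Fourier transform of $\zeta u_\ell$ has $L_2$-norm $O(R^{-4})$ outside $[R/8,R]$. Plancherel's theorem and the Cauchy–Schwarz inequality now give $\|J_\ell\|_{L_2[R/8,R]}\ge cw^{1/2}\rho(\xi_0)$. This implies (20).

Next we select the balls. For $1\le p\le d$ let $\Omega_p$ be the compact set of all $\eta$ with $|\eta|_\infty\le C_2$ and at least $p$ components of modulus at least $\frac18$. Put $p'=d-p+1$ and fix $\eta^0\in\Omega_p$. This vector has fewer than $p'$ zeros.

In the first $p'$ rows of a matrix $B\in\mathcal G$, any $p'$ columns are independent. Hence there is a $\nu^0\in\mathbb R^{p'}\times\{0\}$ for which $B^\top\nu^0$ has exactly the same zeros as $\eta^0$. Scaling the columns gives $B_0\in\mathcal G$ with $B_0^\top\nu^0=\eta^0$. Take a closed Euclidean ball in $\mathcal G$ around $B_0$. For $B$ uniform in this ball, $B^\top\nu$ has density at least $cR^{-d}$ at $\eta$ whenever $\nu/R$ and $\eta/R$ lie in small fixed neighborhoods of $\nu^0$ and $\eta^0$. Finitely many of the latter neighborhoods cover the sets $\Omega_p$. We select the corresponding balls.

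Suppose $\nu\in\mathbb Z^{p'}\times\{0\}$ and none of $\nu_1,\dots,\nu_{p'}$ and $\sum_i\nu_i$ is divisible by $3$. This holds on at least one residue class modulo $3$. The coefficient $h_\nu$ is a product of Fourier coefficients of the interval $[0,\frac13]$, taken at the $\nu_i$ and, for $\kappa=3$, also at $\sum_i\nu_i$. Thus $|h_\nu|^2\ge c|\nu|^{-2p'-\kappa+1}$. At least $cR^{p'}$ such $\nu$ have $\nu/R$ in the neighborhood of $\nu^0$. So (18) yields
$$\mathbb E_{\mathcal M}|\hat f(k)|^2\ge cR^{p-2d-\kappa}\int_{R\Omega_p}\prod_{j=1}^d|J_{k_j}(\eta_j)|^2\,d\eta.$$
Take for $p$ the number of $j$ with $|k_j|\ge R$. Then (19) and (20) give (17).

*Step 3: Counting dual vectors.* Fix a lattice with at most $N$ nodes. Let $1\le\lambda_1\le\dots\le\lambda_d$ be the successive minima of its dual $\Lambda$ in the maximum norm. Minkowski's second theorem gives $\prod_i\lambda_i\le N$. The mean squared error over shifts and models is
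$$\mathcal V=\sum_{k\in\Lambda\setminus\{0\}}\mathbb E_{\mathcal M}|\hat f(k)|^2.$$
We claim for large $R$ with $\lambda_1\le R^{3/2}$ that
$$\mathcal V\ge c(\log R)^{-d}R^{-2d-\kappa}\prod_{i:\,\lambda_i\le R^{3/2}}\frac{R^3}{\lambda_i\max\{R,\lambda_i\}}.\tag{21}$$

Let the product run over $i\le i_0$, and choose independent $v_i\in\Lambda$ with $|v_i|_\infty=\lambda_i$. Gaussian elimination with largest pivots produces vectors $w_i\in v_i+\operatorname{span}(v_1,\dots,v_{i-1})$ and distinct indices $j_i$. The vector $w_i$ vanishes at $j_1,\dots,j_{i-1}$ and attains its maximum modulus at $j_i$. Each elimination step at most doubles the norm, so $|w_i|_\infty\le2^d\lambda_i$.

An integer combination $k=\sum n_iv_i$ equals $\sum t_iw_i$, where $t_i-n_i$ depends only on $n_{i+1},\dots,n_{i_0}$. Put $R_i=8^i2^d\max\{R,\lambda_i\}$. Choose $n_{i_0},\dots,n_1$ in this order such that $t_i|w_i|_\infty\in[R_i,2R_i]$. There are at least $\max\{R,\lambda_i\}/\lambda_i$ choices for $n_i$.

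Since $2\sum_{i'<i}R_{i'}\le R_i/2$, each resulting vector satisfies
$$R_i/2\le|k_{j_i}|\le3R_i\quad(i\le i_0),\qquad|k|_\infty\le CR^{3/2}.$$
In (17), the index $j_i$ therefore contributes at least $cR^3/\max\{R,\lambda_i\}^2$. Every other index contributes at least $c$. Summing over these vectors proves (21).

*Step 4: Iteration over scales.* Put $\gamma=1/D_*+2\delta$. Suppose that $\mathcal V\le N^{-1-\gamma}$ for some lattices along a sequence $N\to\infty$. Define
$$\varrho_i=\frac\gamma\kappa\Big(\frac23\Big)^i,\qquad L_i=\sum_{j=1}^d(\varrho_i-\log_N\lambda_j)_+,\qquad U_i=L_i+1+\gamma-\Big(d+\frac\kappa2\Big)\varrho_i.$$
From $d\varrho_i-1\le L_i\le d\varrho_i$ we get $U_0\ge\gamma/2$ and $U_i\le1+\gamma$.

If $L_i>0$, then (21) applies with $R=N^{\varrho_{i+1}}$ and gives
$$-1-\gamma\ge2L_i-L_{i+1}-(2d+\kappa)\varrho_{i+1}-o(1).$$
This is the inequality $U_{i+1}\ge2U_i-o(1)$. Since the $U_i$ are bounded, there is a first index $s$ with $L_s=0$, and it is bounded independently of $N$. For this index $U_s\ge2^{s-1}\gamma-o(1)$. By (16) this means $1\ge\gamma E_s-o(1)$, which contradicts $\gamma>1/D_*$.

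So for large $N$ every lattice has $\mathcal V>N^{-1-\gamma}$. Average over the lattice and bound the mean over $\mathcal M$ by the supremum. Since $X=\{0\}$, the integration error is the error of the optimal value. □

*Remark 2.* The lattices used in [17] cannot attain the improved rates on $\mathcal M$. They have RMSE $O(n^{-1+\delta})$, for every $\delta>0$, on the unit ball of a mixed Sobolev space. Assume that the weight functions of this space are bounded. For $k\in\Lambda\setminus\{0\}$, the function $\cos(2\pi\sum_jk_j\phi(\xi_j))$ has norm $O(|k|_\infty^d)$ and RMSE $2^{-1/2}$. Hence $\lambda_1\ge n^{1/d-o(1)}$, and so $\lambda_d=n^{1/d+o(1)}$. Now (21) with $R=\lambda_d$ limits the exponent to $\frac12+\frac\kappa{2d}$.

## 6 Conclusions

Under (A1)–(A4), randomly shifted lattice rules approximate the expected recourse at a higher rate than Monte Carlo sampling, without any assumption on the effective dimension. For models in general position and lattices independent of the model, the best RMSE exponent exceeds $\frac12$ by an amount of order $d^{-\log2/\log3}$. It is attained, up to an arbitrarily small loss, by graded rank-1 lattices in the dimensions $(3^k-1)/2$, and up to a constant factor in the gain in all other dimensions.

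For optimal values we obtain the full exponent in root mean square only with medians. Whether a single graded rule attains it remains open. The estimates are asymptotic in $n$ for fixed $d$, so they do not predict the behavior of small samples in high dimensions.
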